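# The Communication Cost of Staying Feasible in High-Dimensional Stochastic Multi-Block Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication efficient methods for coupled stochastic programs need only $O(\sqrt n)$ communication rounds for $n$ stochastic subgradient steps. They achieve this by leaving the coupling constraint unenforced between rounds. This is unacceptable when a cost can be sampled only at the allocation actually in use. We determine, up to absolute constants, the dimension-free number of rounds needed when every allocation must violate the constraint by at most $r$. The costs are unknown, Lipschitz and convex, the constraints are known and convex, and the nodes communicate through a server. In normalized units, accuracy $\epsilon$ takes
$$\Theta\Big(\min\Big\{\epsilon^{-2},\ \epsilon^{-1}+\big(r^{-1}\log(2+r\epsilon^{-3})\big)^{2/3}\Big\}\Big)$$
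rounds. Thus exact feasibility rules out any saving in the worst case, and the square root saving is available exactly when $r=\Omega(\epsilon^{3/2}\log(1/\epsilon))$. We also give tight bounds for strongly convex costs, and for zero violation under a Slater condition. One new stochastic ADMM underlies all the upper bounds and uses the optimal order of samples per node. Its nodes sample in turns, so its running time has a factor equal to the number of nodes. The lower bounds hold in high dimension for all randomized protocols, with arbitrary messages and noiseless oracles.

## 1 Introduction

Let $N\ge2$. We study the multi-block stochastic convex program
$$\min_{x_i\in\mathcal X_i,\ \forall i}\ f(x)=\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad g(x)\le0. \tag{1}$$
Here $\mathcal X_i\subset\mathbb R^{d_i}$ is compact and convex, $g$ is a known convex function, and node $i$ can learn about the convex cost $f_i$ only by sampling. Write $\mathcal X=\prod_i\mathcal X_i$. Let $\mathcal F$ be the feasible set and $f^*$ the optimal value. Two choices of $g$ are typical.

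- The function $g(x)=\|\sum_iA_ix_i-b\|$ describes a balance equation, such as generation matching demand.
- The function $g(x)=\max_j(\sum_iA_ix_i-b)_j$ describes shared capacities, such as the links of a network.

For linear equations, the stochastic ADMM of Yu [1] reaches accuracy $\epsilon$ with $O(1/\epsilon^2)$ local stochastic gradient descent (SGD) steps and only $O(1/\epsilon)$ communication rounds. For strongly convex costs the counts are $\tilde O(1/\epsilon)$ and $\tilde O(1/\sqrt\epsilon)$. Communication sliding [2] has the same square root relation. The order $1/\epsilon$ is optimal for algorithms that satisfy a span condition [3, 4].

The feasibility guarantee in [1] concerns the averaged output, whose expected violation is $O(\epsilon)$. It does not cover the points at which the nodes sample. If a generator or a link has to be operated at $x_i$ to observe its cost, those are the points that must be feasible. It is therefore natural to ask how much of the communication saving is paid for with infeasibility.

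Methods with feasible iterates have a long history in resource allocation; see [5] and, more recently, [6, 7, 8]. They communicate at every update of the allocation. To our knowledge, no matching upper and lower bounds relate the number of rounds to the permitted violation. The natural approach is to smooth each cost with a proximal step of length at most $r\le\epsilon$ and then accelerate. Even with exact proximal steps, its standard bound is $O((r\epsilon)^{-1/2})$ rounds.

The closest technical work concerns a single objective. Nemirovski [9] showed that non-adaptive batches of queries do not speed up nonsmooth minimization in high dimension. Carmon et al. [10] showed that $\tilde\Theta(r^{-2/3})$ calls to an oracle that minimizes over a ball of radius $r$ are necessary and sufficient. Stochastic versions with polylogarithmic overhead appear in [11, 12]. These algorithms do not answer our question, because minimizing (1) over a ball is itself a coupled problem and needs communication.

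**Our Contributions:** We determine the optimal dimension-free number of communication rounds in four settings, up to absolute constants. The model and units are given in Section 2. The first column permits violation $r$. The second permits none and assumes a known point with $g\le-\sigma$.

**Table 1.** Optimal number of rounds for $\epsilon,\sigma\in(0,10^{-2}]$ and $r\in[0,10^{-2}]$. For $r=0$, take the first term of the minimum.

| Costs | Violation at most $r$ | No violation, Slater margin $\sigma$ |
|---|---|---|
| Convex | $\min\{\epsilon^{-2},\ \epsilon^{-1}+(r^{-1}\log(2+r\epsilon^{-3}))^{2/3}\}$ | $\min\{\epsilon^{-2},\ \epsilon^{-1}+(\sigma\epsilon)^{-2/3}\}$ |
| Strongly convex | $\min\{\epsilon^{-1},\ \epsilon^{-1/2}+r^{-1/2}\}$ | $\min\{\epsilon^{-1},\ \epsilon^{-1/2}+(\sigma^2\epsilon)^{-1/3}\}$ |

The upper bounds use $O(\epsilon^{-2})$ samples per node in the first row and $O(\epsilon^{-1})$ in the second. These orders are optimal even without coupling [13]. In particular, the round and sample counts of [1] for convex costs are compatible with violation $O(\epsilon^{3/2}\log(1/\epsilon))$ at every sampled point, with probability one, and with an exactly feasible output.

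Our method makes two demands that [1] does not. The constraints must be public, and the nodes sample one at a time.

The method combines an ADMM price update with SGD that samples at a running average, a device from [14, 15]. A local run is stopped when the SGD iterate has moved too far, and then half of the run is undone. This half step is related to the momentum damping of [16]. In our analysis it produces a negative term that pays for all early stops. The lower bounds adapt the chain constructions of [9, 10] and [3, 17]. Geometrically decreasing slopes give the sharp logarithm in Table 1.

**Notations:** Norms are Euclidean and logarithms are natural. We write $\mathcal P_{\mathcal C}$ for the projection onto $\mathcal C$. For $\mathcal C\subseteq\mathcal X$, let $\mathcal C_i=\{x_i:x\in\mathcal C\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute. In particular, they do not depend on $N$ or on the dimensions.

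## 2 Formulation and New Algorithm

**Assumption 1.** *The sets $\mathcal X_i$ and the function $g$ are known to the nodes and to a server. The set $\mathcal F$ is nonempty, and $g$ is convex and $1$-Lipschitz in each block. An oracle call of node $i$ at $x_i\in\mathcal X_i$ returns $G_i(x_i;\xi)$, with a fresh independent $\xi$, where*
$$\mathbb E\,G_i(x_i;\xi)\in\partial f_i(x_i),\qquad \mathbb E\|G_i(x_i;\xi)\|^2\le D_i^2,\qquad \sum_iD_i^2\le1.$$

Under this assumption $f$ is $1$-Lipschitz on $\mathcal X$. We consider two classes of problems.

- In the *convex class*, $\operatorname{diam}\mathcal X\le1$.
- In the *strongly convex class*, each $f_i$ is $1$-strongly convex. Strong monotonicity of the subgradients then gives $\operatorname{diam}\mathcal X\le2$.

These normalizations only fix units. With second moment $D^2$ and diameter $R$, one measures $\epsilon$ in units of $DR$, and $r,\sigma$ in units of $R$. With strong convexity modulus $\mu$, the units are $D^2/\mu$ and $D/\mu$.

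A *protocol* runs in time slots. In each slot every node holds a point of its set $\mathcal X_i$ and may call its oracle once, at that point. Slots are grouped into epochs, whose lengths the server announces in advance. Each epoch ends with a *communication round*, in which every node sends an arbitrary message to the server and receives an arbitrary reply. Within an epoch, a node acts on shared randomness, past messages and its own observations. After the last round the server outputs $\bar x\in\mathcal F$. Computation on public data is not counted.

In the *tolerance setting*, an execution is *safe* if the joint point held in every slot satisfies $g(x)\le r$. In the *Slater setting*, a point $x^c\in\mathcal X$ with $g(x^c)\le-\sigma$ is known, and safety means $g(x)\le0$ in every slot.

The dimension-free round complexity is the least $T$ with the following property. For some finite $Q$ that does not depend on the dimensions, and for all public data, an almost surely safe protocol with at most $T$ rounds and $Q$ slots achieves $f(\bar x)\le f^*+\epsilon$ with probability at least $2/3$ on every instance.

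Algorithm 1 minimizes $f$ over a compact convex set $\mathcal C\subseteq\mathcal X$, which will be $\mathcal F$ or a shrunken copy of it. Its state consists of a running average $x$ with weight $a$, an SGD iterate $y$, and a multiplier $\lambda$.

---

**Algorithm 1** Half-Step Stochastic ADMM

**Input:** $\mathcal C$; $x^0\in\mathcal C$; $R>0$; $n\ge1$; $T\in[\sqrt n,n]$; $a_0\in(0,n]$ with $\ell:=\log(n/a_0)\le T$.

Set
$$\eta=\frac R{\sqrt n},\qquad\Delta=\frac R{\sqrt T},\qquad\theta=\frac\ell T,\qquad\rho=\frac1R,\qquad\beta=\frac{T}{Rn}.$$
Initialize $x=y=x^0$, $\lambda=0$ and $a=a_0$. **While** $a<n$:

1. *Price.* The server computes
$$w=y+\frac\lambda\rho,\qquad p=\mathcal P_{\mathcal C}[w],\qquad h=\frac{\rho(w-p)}{\max\{1,\rho\|w-p\|\}},\qquad v=w-\frac h\rho. \tag{2}$$
2. *Plan.* It sets $K=\lceil\min\{\theta a,n/T\}\rceil$. For each $i$ it picks $\hat x^i,\hat y^i\in\mathcal C$ whose $i$-th blocks are $x_i,y_i$. These define
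$$\pi^{i,j}=\frac{a\hat x^i+j\hat y^i}{a+j}\in\mathcal C,\qquad j=1,\dots,K. \tag{3}$$
The prices and plans are sent with the reply of the preceding round.
3. *Local steps.* The nodes take turns of $K$ slots each. In turn $i$, node $i$ runs Algorithm 2. In slot $j$ of that turn, every other node holds its block of $\pi^{i,j}$.
4. *First round.* Each node reports the numbers $\|z_i^j-y_i\|^2$. The server returns the first index $k$ with $\|z^k-y\|>\Delta$, or $k=K$ if there is none.
5. *Second round.* The nodes report their blocks of $z^k$ and $u=\frac1k\sum_{j=0}^{k-1}z^j$. With $\kappa=k/2$, the new state is
$$a^+=a+\kappa,\qquad x^+=\frac{ax+\kappa u}{a+\kappa},\qquad y^+=\frac{y+z^k}2,\qquad\lambda^+=\lambda+\beta\kappa(u-v). \tag{4}$$

**Output:** $\bar x=\mathcal P_{\mathcal C}[x]$.

---

**Algorithm 2** Local Run of Node $i$

Set $z_i^0=y_i$. **For** $j=1,\dots,K$:

1. Hold $q_i^j=\big(ax_i+\sum_{l=0}^{j-1}z_i^l\big)/(a+j)$ and sample $G_i^j$ there.
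2. Set $z_i^j=\mathcal P_{\mathcal C_i}\big[z_i^{j-1}-\eta(G_i^j+h_i)\big]$.
3. If $\|z_i^j-y_i\|>\Delta$, stop sampling and follow the plan (3) for the rest of the turn.

---

By induction, $x_i$, $y_i$, $z_i^j$ and $q_i^j$ lie in the convex set $\mathcal C_i$. Hence the points $\hat x^i,\hat y^i$ exist. Since $\|z^j-y\|\ge\|z_i^j-y_i\|$, no node stops before step $k$, so steps 4 and 5 are well defined. In one iteration, node $i$ sends at most $K$ scalars and two vectors in $\mathbb R^{d_i}$, and receives $O(N)$ such vectors.

### 2.1 Basic Facts of Algorithm 2

The first lemma says that a node stays close to its plan. The SGD iterate may move by $\Delta$, but the running average picks up only a fraction $\theta$ of that movement.

**Lemma 1.** *Under Assumption 1, in every slot of Algorithm 1 the joint point lies in $\mathcal X$, and its value of $g$ is at most $\max_{\mathcal C}g+\ell R/T^{3/2}$.*

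*Proof.* See Supplement 6.1. ∎

Fix a minimizer $x^*$ of $f$ over $\mathcal C$, and put
$$\Phi(x)=f(x)-f(x^*),\qquad V=a\Phi(x)+\frac{\|y-x^*\|^2}{2\eta}.$$
Let $V^+$ be the value of $V$ after the update (4). The next lemma plays the role of the push-back lemmas of [1]. It allows a run of random length.

**Lemma 2.** *Under Assumption 1, conditionally on the history before an iteration,*
$$\mathbb E\Big[V^++\kappa\langle h,u-x^*\rangle+\frac{\|z^k-y\|^2}{8\eta}\Big]\le V+2\eta\,\mathbb E\kappa. \tag{5}$$

*Proof.* See Supplement 6.2. ∎

## 3 Performance Analysis of Algorithm 1

### 3.1 One run of the algorithm

**Theorem 1.** *Let Assumption 1 hold. Suppose that the possibly random starting point $x^0\in\mathcal C$ satisfies*
$$\mathbb E\|x^0-x^*\|^2\le R^2,\qquad a_0\,\mathbb E\Phi(x^0)\le R\sqrt n.$$
*Then Algorithm 1 outputs $\bar x\in\mathcal C$ with*
$$\mathbb E\Phi(\bar x)\le\frac{7R}{\sqrt n},$$
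*and its expected number of iterations is at most $63T$. In expectation it therefore uses $O(T)$ rounds, $O(n)$ samples per node and $O(Nn)$ slots.*

*Proof.* See Supplement 6.3. ∎

**Remark 1.** Take $\mathcal C=\mathcal F$ in the convex class, and integers $\sqrt n\le T\le n$. Start from the average of $T$ steps of synchronized projected SGD, and set $a_0=\sqrt{nT}$. Theorem 1 and Lemma 1 then give expected error $7/\sqrt n$ in $O(T)$ expected rounds, with violation at most
$$\frac{\log(n/T)}{2T^{3/2}}.$$
This is zero at $T=n$ and $O(n^{-3/4}\log n)$ at $T=\sqrt n$.

### 3.2 General and strongly convex objective functions

**Theorem 2.** *Let Assumption 1 hold, and let $\epsilon,\sigma\in(0,1]$ and $r\in[0,1]$. Consider any of the four settings, and let $B$ be its entry in Table 1. Put $n_\epsilon=\epsilon^{-2}$ in the convex class and $n_\epsilon=\epsilon^{-1}$ in the strongly convex class.*

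*There is a protocol, all of whose executions are safe, that outputs $\bar x\in\mathcal F$ with $\mathbb Ef(\bar x)\le f^*+\epsilon$. In expectation it uses $O(B)$ rounds, $O(n_\epsilon)$ samples per node and $O(Nn_\epsilon)$ slots.*

*The three resource bounds can instead be made to hold surely, with $f(\bar x)\le f^*+\epsilon$ holding with probability at least $2/3$.*

*Proof.* See Supplement 6.4. ∎

**Remark 2.** Because the server projects onto the known feasible set, these bounds involve no Lagrange multiplier of (1). The strongly convex bounds contain no logarithmic factor.

## 4 Lower Bounds

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $\epsilon,\sigma\in(0,10^{-2}]$ and $r\in[0,10^{-2}]$. Consider any of the four settings, with entry $B$ in Table 1, and let $Q$ be finite.*

*In sufficiently high dimension there are public data such that every randomized protocol with at most $c_0B$ rounds and $Q$ slots fails on some instance: the probability that it is both safe and $\epsilon$-accurate is at most $1/10$.*

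*This holds even if the oracles return exact values and subgradients. The coupling constraints are linear equations in the tolerance setting and finitely many linear inequalities in the Slater setting.*

*Proof.* See Supplement 6.5. ∎

**Remark 3.** Theorems 2 and 3 identify when the square root relation $T=O(\sqrt{n_\epsilon})$ can be kept in the worst case.

| Costs | Tolerance setting | Slater setting |
|---|---|---|
| Convex | $r=\Omega(\epsilon^{3/2}\log(1/\epsilon))$ | $\sigma=\Omega(\epsilon^{1/2})$ |
| Strongly convex | $r=\Omega(\epsilon)$ | $\sigma=\Omega(\epsilon^{1/4})$ |

**Remark 4.** For strongly convex costs and small $r>0$, the transition is abrupt. A small constant times $r^{-1/2}$ rounds leaves worst-case error $\Omega(\sqrt r)$. A large constant times $r^{-1/2}$ rounds gives error $O(r)$.

## 5 Conclusions

For known convex constraints and unknown Lipschitz convex costs, Table 1 gives the dimension-free communication cost of remaining feasible while sampling. Exact equality constraints can force a constant fraction of the sampling steps to be followed by communication. A small tolerance or Slater margin restores the square root saving. Our round and sample bounds are optimal in order for every $N$, and our number of slots is optimal in order for fixed $N$. We do not know whether the factor $N$ in the number of slots can be removed.

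## 6 Supplement

### 6.1 Proof of Lemma 1

Consider slot $j$ of turn $i$. If node $i$ has stopped, the joint point is $\pi^{i,j}\in\mathcal C$.

Otherwise the joint point agrees with $\pi^{i,j}$ outside block $i$, and $\|z_i^l-y_i\|\le\Delta$ for all $l<j$. Since $z_i^0=y_i$ and $K-1<\theta a$,
$$\|q_i^j-\pi_i^{i,j}\|=\frac{\big\|\sum_{l=1}^{j-1}(z_i^l-y_i)\big\|}{a+j}\le\frac{(K-1)\Delta}{a}\le\theta\Delta=\frac{\ell R}{T^{3/2}}.$$
The claim follows because $q_i^j\in\mathcal C_i\subseteq\mathcal X_i$ and $g$ is $1$-Lipschitz in block $i$. ∎

### 6.2 Proof of Lemma 2

The local runs do not interact, so we may order their samples by the step index $j$. Let $\mathcal H_j$ be generated by the history before the iteration and the first $j$ oracle seeds of every node. The event $\{k\ge j\}$ belongs to $\mathcal H_{j-1}$. On this event all nodes make their $j$-th call, the vectors $q^j$ and $z^{j-1}$ are $\mathcal H_{j-1}$-measurable, and
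$$s^j:=\mathbb E[G^j\mid\mathcal H_{j-1}]\in\partial f(q^j).$$

Put $q^0=x$, so that $(a+j)q^j=(a+j-1)q^{j-1}+z^{j-1}$. Two uses of the subgradient inequality at $q^j$ give
$$\begin{aligned}(a+j)\Phi(q^j)-(a+j-1)\Phi(q^{j-1})&\le\big\langle s^j,(a+j-1)(q^j-q^{j-1})+q^j-x^*\big\rangle\\&=\langle s^j,z^{j-1}-x^*\rangle.\end{aligned}\tag{6}$$
Since $x^*\in\prod_i\mathcal C_i$ and projections are nonexpansive,
$$\langle G^j+h,z^{j-1}-x^*\rangle\le\frac{\|z^{j-1}-x^*\|^2-\|z^j-x^*\|^2}{2\eta}+\frac\eta2\|G^j+h\|^2. \tag{7}$$
Also, $\|h\|\le1$ implies $\mathbb E[\|G^j+h\|^2\mid\mathcal H_{j-1}]\le4$.

Add (6) and (7), multiply by the indicator of $\{k\ge j\}$, take expectations, and sum over $j\le K$. The terms containing $G^j-s^j$ have mean zero. We obtain
$$\mathbb E\Big[(a+k)\Phi(q^k)+\frac{\|z^k-x^*\|^2}{2\eta}+k\langle h,u-x^*\rangle\Big]\le V+2\eta\,\mathbb Ek. \tag{8}$$

By (4), $a^+x^+=\frac12\big(ax+(a+k)q^k\big)$ and $a^+=\frac12\big(a+(a+k)\big)$. Convexity of $\Phi$ and the parallelogram law give
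$$a^+\Phi(x^+)\le\tfrac12a\Phi(x)+\tfrac12(a+k)\Phi(q^k),$$
$$\|y^+-x^*\|^2=\tfrac12\|y-x^*\|^2+\tfrac12\|z^k-x^*\|^2-\tfrac14\|z^k-y\|^2.$$
Combining these with one half of (8) proves (5). ∎

### 6.3 Proof of Theorem 1

Let $\psi(x)=\operatorname{dist}(x,\mathcal C)$. Since $T\le n$, we have $1\le K\le2n/T$. Hence $\frac12\le\kappa\le n/T$ and $\beta\kappa\le\rho$. The number of iterations is therefore bounded by a deterministic constant, and the sum of $\kappa$ over all iterations is at most $n+n/T\le2n$.

**The price term.** By (2), $h$ is a nonnegative multiple of $w-p$, so $\langle h,p-x^*\rangle\ge0$. The point $v$ lies on the segment from $p$ to $w$, and either $v=p$ or $\|h\|=1$. Thus $\langle h,v-p\rangle=\|v-p\|\ge\psi(v)$, and
$$\langle h,v-x^*\rangle\ge\psi(v). \tag{9}$$

Equation (2) also gives $h=\lambda+\rho(y-v)$. The multiplier update gives
$$\kappa\langle\lambda,u-v\rangle=\frac{\|\lambda^+\|^2-\|\lambda\|^2}{2\beta}-\frac{\beta\kappa^2}2\|u-v\|^2.$$
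By the definition of $k$, we have $\|z^j-y\|\le\Delta$ for $j<k$. So $\|u-y\|\le\Delta$, and
$$\langle y-v,u-v\rangle\ge\tfrac12\|u-v\|^2-\tfrac12\|u-y\|^2\ge\tfrac12\|u-v\|^2-\tfrac12\Delta^2.$$
Together with $\beta\kappa\le\rho$ and (9), these relations yield
$$\kappa\langle h,u-x^*\rangle\ge\kappa\psi(v)+\frac{\|\lambda^+\|^2-\|\lambda\|^2}{2\beta}-\frac{\kappa\rho\Delta^2}2. \tag{10}$$

**Summation.** Let $S$ be the number of iterations with $k<K$. Each of them has $\|z^k-y\|>\Delta$. Whether an iteration is executed is determined by the preceding history, so we may insert (10) into (5) and sum over the iterations.

From now on $a,x,\lambda$ denote final values, and $\sum$ runs over the iterations. We get
$$\mathbb E\Big[a\Phi(x)+\sum\kappa\psi(v)+\frac{\|\lambda\|^2}{2\beta}+\frac{S\Delta^2}{8\eta}\Big]\le R\sqrt n+\frac{R^2}{2\eta}+4\eta n+n\rho\Delta^2. \tag{11}$$

By (4),
$$ax=a_0x^0+\sum\kappa u=a_0x^0+\sum\kappa v+\frac\lambda\beta,\qquad a=a_0+\sum\kappa.$$
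The function $\psi$ is convex and $1$-Lipschitz, and $\psi(x^0)=0$. Therefore
$$a\psi(x)\le\sum\kappa\psi(v)+\frac{\|\lambda\|}\beta\le\sum\kappa\psi(v)+\frac{\|\lambda\|^2+1}{2\beta}.$$
Substitute this and the parameter values into (11). Since $T\ge\sqrt n$,
$$\mathbb E\big[a(\Phi(x)+\psi(x))\big]+\frac{R\sqrt n}{8T}\,\mathbb ES\le\frac{11}2R\sqrt n+\frac{3Rn}{2T}\le7R\sqrt n. \tag{12}$$

Because $f$ is $1$-Lipschitz on $\mathcal X$, we have $\Phi(x)+\psi(x)\ge\Phi(\bar x)\ge0$. Moreover, $a\ge n$. So (12) gives both $\mathbb E\Phi(\bar x)\le7R/\sqrt n$ and $\mathbb ES\le56T$.

**Iterations with $k=K$.** If $\ell=0$, there are no iterations. Otherwise $0<\theta\le1$, and each iteration with $k=K$ is of at least one of the following types.

- If $K\ge n/T$, it increases $a$ by at least $n/(2T)$. There are at most $2T+1$ of these.
- If $K\ge\theta a$, it multiplies $a$ by at least $1+\theta/2\ge e^{\theta/3}$. There are at most $3\ell/\theta+1=3T+1$ of these.

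The expected number of iterations is thus at most $61T+2\le63T$. Each iteration uses two rounds, at most $2n/T$ samples per node and at most $2Nn/T$ slots. ∎

### 6.4 Proof of Theorem 2

We use the standard guarantee for synchronized projected SGD [18]. Suppose $x^0\in\mathcal C$ and $\mathbb E\|x^0-x^*\|^2\le R^2$. With $m$ steps of size $R/\sqrt m$, the average $\bar x$ of the query points satisfies
$$\mathbb E\Phi(\bar x)\le R/\sqrt m. \tag{13}$$
This takes $m$ rounds and $m$ slots, and every point held lies in $\mathcal C$.

**Convex class, tolerance setting.** Take $\mathcal C=\mathcal F$, $R=1$ and $n=\lceil49/\epsilon^2\rceil$. Put
$$L=\log(e+rn^{3/2}),\qquad T=\big\lceil\max\{\sqrt n,\ (L/r)^{2/3}\}\big\rceil,$$
with $T=\infty$ if $r=0$. If $T>n$, use (13) with $m=n$.

Otherwise, obtain $x^0$ from (13) with $m=T$, and run Algorithm 1 with $a_0=\sqrt{nT}$. Then $a_0\mathbb E\Phi(x^0)\le\sqrt n$ and $\ell=\frac12\log(n/T)\le\frac12\log T\le T$. So Theorem 1 applies and gives expected error at most $\epsilon$.

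Since $T\ge r^{-2/3}$, we have $\ell\le\frac13\log(rn^{3/2})\le L$. By Lemma 1, the violation is at most $L/T^{3/2}\le r$. In both cases the expected number of rounds is $O(\min\{n,T\})=O(B)$.

The other three settings use restarts, based on the following lemma.

**Lemma 3.** *Let $0<\delta\le R$ and $\tau\ge0$. Suppose $x^0\in\mathcal C$, $\mathbb E\|x^0-x^*\|^2\le R^2$ and $\mathbb E\Phi(x^0)\le4\delta$. One can compute $\bar x\in\mathcal C$ with $\mathbb E\Phi(\bar x)\le\delta$ while keeping $g\le\max_{\mathcal C}g+\tau$ in every slot. In expectation this takes $O(R^2/\delta^2)$ samples per node, $O(NR^2/\delta^2)$ slots, and*
$$O\Big(\min\Big\{\frac{R^2}{\delta^2},\ \frac R\delta+\Big(\frac R\tau\Big)^{2/3}\Big\}\Big)$$
*rounds.*

*Proof.* Put $n=\lceil49R^2/\delta^2\rceil$ and $T=\max\{\sqrt n,(4R/\tau)^{2/3}\}$. If $T>n$, use (13) with $m=n$.

Otherwise run Algorithm 1 with $a_0=n/32$. We have $7\le\sqrt n\le8R/\delta$. Hence $\ell=\log32<4\le T$ and $4\delta a_0\le R\sqrt n$. Now apply Theorem 1 and Lemma 1. ∎

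Let $\alpha$ run in decreasing order through the numbers $2^j\epsilon\le2$, $j\ge0$. Define
$$(\mathcal C^\alpha,\tau_\alpha)=\begin{cases}(\mathcal F,\ r)&\text{in the tolerance setting},\\[2pt]\big((1-\frac\alpha4)\mathcal F+\frac\alpha4x^c,\ \frac{\sigma\alpha}4\big)&\text{in the Slater setting}.\end{cases}$$
These sets lie in $\mathcal F$ and grow as $\alpha$ decreases. Since $\operatorname{diam}\mathcal X\le2$,
$$f^*\le\min_{\mathcal C^\alpha}f\le f^*+\alpha/2.$$
In the Slater setting, convexity gives $g\le-\tau_\alpha$ on $\mathcal C^\alpha$. So in both settings, Lemma 3 with $(\mathcal C^\alpha,\tau_\alpha)$ is safe.

Stage $\alpha$ starts from a point of $\mathcal C^\alpha$ whose expected error relative to $f^*$ is at most $2\alpha$. In the first stage $\alpha>1$, so any point of $\mathcal C^\alpha$ qualifies. Apply Lemma 3 with $\delta=\alpha/2$. Use $R=1$ in the convex class. Use $R=2\sqrt\alpha$ in the strongly convex class, which is valid because $\|x-x^*\|^2\le2\Phi(x)$ on $\mathcal C^\alpha$.

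The stage ends with expected error at most $\alpha$ relative to $f^*$, as the next stage requires. The last stage has $\alpha=\epsilon$. The sample counts form a geometric series with sum $O(n_\epsilon)$, and the slot counts sum to $O(Nn_\epsilon)$. It remains to add up the rounds.

**Convex class, Slater setting.** Stage $\alpha$ takes $O(\min\{\alpha^{-2},\alpha^{-1}+(\sigma\alpha)^{-2/3}\})$ rounds. The sum is $O(B)$.

**Strongly convex class, Slater setting.** Stage $\alpha$ takes $O(\min\{\alpha^{-1},\alpha^{-1/2}+(\sigma^2\alpha)^{-1/3}\})$ rounds. The sum is $O(B)$.

**Strongly convex class, tolerance setting.** Stage $\alpha$ takes $O(\min\{\alpha^{-1},\alpha^{-1/2}+\alpha^{1/3}r^{-2/3}\})$ rounds. Using the first term throughout gives $O(1/\epsilon)$. For $r>0$, using the first term when $\alpha\ge\sqrt r$ and the second otherwise gives $O(r^{-1/2}+\epsilon^{-1/2})$. So the sum is $O(B)$.

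Finally, to obtain sure resource bounds, run the protocol with accuracy $\epsilon/6$. Abort with an arbitrary feasible output before the rounds or the slots exceed twelve times the bound on their expectation. In this count, charge a step of synchronized SGD as $N$ slots. Then every node samples in at most a fraction $1/N$ of the charged slots, so the samples are bounded as well. By Markov's inequality, the failure probability is at most $\frac16+\frac1{12}+\frac1{12}=\frac13$. ∎

### 6.5 Proof of Theorem 3

#### Public data

We use two nodes. Any further nodes get singleton sets and zero costs. Let $\mathcal B$ be the unit ball of $\mathbb R^d$. Node 1 holds $(x,s)\in\mathcal B\times[0,1]$, and node 2 holds $x'\in\mathcal B$.

In the tolerance setting, let $g=\|x-x'\|$. In the Slater setting, let
$$g=\max_{w\in\mathcal W}\langle w,x-x'\rangle-\sigma s,$$
where $\mathcal W$ is a finite $\frac12$-net of the unit sphere. Then $g=-\sigma$ at $x=x'=0$, $s=1$, and
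$$g\le0\quad\Longrightarrow\quad\|x-x'\|\le2\sigma s. \tag{14}$$
In both settings, every point with $x=x'$ and $s=0$ is feasible.

Let $\mu=0$ in the convex class and $\mu=1$ in the strongly convex class. We add $\frac\mu2(\|x\|^2+s^2)$ to each cost of node 1 below, and $\frac\mu2\|x'\|^2$ to each cost of node 2. Apart from these terms, the costs are maxima of affine pieces. The oracle returns the exact value, and the gradient obtained from the first maximal piece in a fixed order.

The domain has diameter $3$, and the stacked subgradients will have norm at most $4$. Dividing the variables by $4$, the costs by $16$ and $g$ by $8$ puts the instances into the normalized classes. This changes the entries of Table 1 only by absolute factors. We therefore work in the unscaled units, where $\epsilon<1/4$, $r\le1$ and $\sigma\le1/4$.

#### Hidden directions

Fix a protocol with $T$ rounds and at most $Q$ slots, and put $m=T+1$. Call it *successful* if, on every instance with the above public data, it is both safe and $\epsilon$-accurate with probability greater than $1/10$. We show that, for large enough $d$, success implies $T=\Omega(B)$.

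Let $e_1,\dots,e_m$ be a uniformly random orthonormal system in $\mathbb R^d$. Suppose $z\in\mathcal B$ depends only on $e_1,\dots,e_t$ and the protocol's randomness. For $l>t$, the vector $e_l$ is conditionally uniform on the unit sphere of a subspace of dimension $d-t$. Chebyshev's inequality gives
$$\Pr\big(|\langle e_l,z\rangle|>\delta\big)\le\frac1{\delta^2(d-m)}. \tag{15}$$

In both constructions the pieces are numbered, and piece $t$ depends only on $e_1,\dots,e_t$. The *truncated execution* runs the protocol with the same randomness, but answers the queries of epoch $t$ after deleting all pieces numbered above $t$. On histories where the protocol is undefined, extend it arbitrarily within the same bounds on rounds and slots.

In the truncated execution, the history before epoch $t$ depends only on $e_1,\dots,e_{t-1}$ and the protocol's randomness. The output depends only on $e_1,\dots,e_{m-1}$ and that randomness. We apply (15) to this execution at most $(2QT+1)m$ times. For fixed $\delta>0$ and large $d$, all the resulting bounds hold together with probability at least $9/10$.

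#### A chain split between the nodes

The first bound does not use safety.

**Lemma 4.** *For $d$ large enough, success implies $\epsilon\ge1/m$ if $\mu=0$, and $\epsilon\ge1/(4m^2)$ if $\mu=1$.*

*Proof.* Let $\delta>0$, and put $p_t=m^{-1/2}\sum_{l\le t}e_l$ for $0\le t\le m$. Take
$$f_1=s+\max_{t\text{ odd}}\{\langle p_t,x\rangle-2t\delta\},\qquad f_2=\max_{t\text{ even}}\{-\langle p_t,x'\rangle-2t\delta\}.$$

Consider a node in epoch $t$ of the truncated execution. Let $t'\in\{t-1,t\}$ be the number of its last retained piece. Its positions in this epoch depend only on $e_1,\dots,e_{t'}$ and the protocol's randomness. By (15), with probability at least $9/10$ both of the following hold.

- Every such position has inner product at most $\delta$ in absolute value with each $e_l$, $l>t'$.
- The output $(\bar x,\bar s,\bar x')$ satisfies $|\langle e_m,\bar x\rangle|\le\delta$.

On this event, at each position of a node, its deleted piece $l$ minus its piece $t'$ is at most $(l-t')(\delta m^{-1/2}-2\delta)<0$. So deletion changes no oracle answer, and the true execution equals the truncated one.

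The output is feasible, so $\|\bar x-\bar x'\|\le\bar s$ in both settings. Keep only pieces $m-1$ and $m$, one from each node. Since $\|p_t\|\le1$, the objective at the output is at least
$$\bar s-\|\bar x-\bar x'\|-m^{-1/2}|\langle e_m,\bar x\rangle|-2(2m-1)\delta\ge-4m\delta.$$

Now take $x=x'=c\sum_l(-1)^le_l$ and $s=0$, where $0<c\le m^{-1/2}$. The inner product with $p_t$ is $-c/\sqrt m$ for odd $t$ and $0$ for even $t$. Hence $f^*\le-c/\sqrt m+\mu mc^2$.

For $\mu=0$, the choice $c=m^{-1/2}$ gives $f^*\le-1/m$. For $\mu=1$, the choice $c=\frac12m^{-3/2}$ gives $f^*\le-1/(4m^2)$.

If $\epsilon$ is below the claimed bound, choose $\delta$ so that $4m\delta$ is less than the difference. The protocol is then $\epsilon$-accurate with probability at most $1/10$ on the random instance. The same is therefore true on some fixed instance, contradicting success. ∎

#### A chain protected by the constraint

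**Lemma 5.** *Let $0<\gamma\le1$, $0<c\le m^{-1/2}$ and $0<\tau\le c/10$. Suppose that $r\le\tau$ in the tolerance setting, or that $8\sigma\gamma c\le\tau$ in the Slater setting. For $d$ large enough, success implies*
$$\epsilon\ge\frac{\gamma c}2\exp\Big(-\frac{10\tau m}c\Big)-\mu mc^2. \tag{16}$$

*Proof.* Put $\omega=1-5\tau/c\in[\frac12,1)$. Then
$$\omega(c+2\tau)<c-2\tau,\qquad\omega\ge\exp(-10\tau/c). \tag{17}$$
Take
$$f_1=\max\Big\{s,\ \max_{1\le t\le m}\gamma\omega^{t-1}\big(\langle e_t,x\rangle+c\big)\Big\},\qquad f_2=0.$$
The piece $s$ is never deleted. The point $x=x'=-c\sum_te_t$, $s=0$ shows that $f^*\le\mu mc^2$.

The oracle of node 2 reveals nothing about the directions. So in epoch $t$ of the truncated execution, its positions depend only on $e_1,\dots,e_{t-1}$ and the protocol's randomness. By (15), with probability at least $9/10$ both of the following hold in that execution.

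- In every slot of every epoch $t$, we have $|\langle e_l,x'\rangle|\le\tau$ for all $l\ge t$.
- The output satisfies $|\langle e_m,\bar x\rangle|\le\tau$.

Suppose this event occurs and the true execution is safe. We show by induction over the slots that the two executions coincide. If they agree before a slot of epoch $t$, they hold the same point $(x,s,x')$ in that slot, and this point is safe. There are two cases.

*Case 1: $\|x-x'\|\le\tau$.* Then $|\langle e_l,x\rangle|\le2\tau$ for $l\ge t$. By (17), each piece $l>t$ is at most
$$\gamma\omega^t(c+2\tau)<\gamma\omega^{t-1}(c-2\tau).$$
So it is strictly below piece $t$.

*Case 2: $\|x-x'\|>\tau$.* Safety permits this only in the Slater setting. There (14) gives $s>\tau/(2\sigma)\ge4\gamma c$. Each piece $l>t$ is at most
$$\gamma(\tau+2\sigma s+c)<2\gamma c+s/2<s.$$

In both cases no deleted piece is maximal, so the oracle answers agree. This completes the induction.

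At the output, piece $m$ is at least $\gamma\omega^{m-1}(c-\tau)$. By (17), this is at least $\frac{\gamma c}2\exp(-10\tau m/c)$. If (16) fails, the protocol is thus both safe and $\epsilon$-accurate with probability at most $1/10$ on the random instance. The same holds on some fixed instance, contradicting success. ∎

#### The four settings

**Convex class, tolerance setting.** Lemma 4 gives $m\ge1/\epsilon$. Put $\zeta=rm^{3/2}$, and distinguish three cases. In the first two, use Lemma 5 with $\gamma=1$ and $c=m^{-1/2}$.

- If $\zeta\le1/10$, take $\tau=c/(10m)\ge r$. Then (16) gives $m=\Omega(\epsilon^{-2})$. This case includes $r=0$.
- If $\zeta>1/10$ and $r\sqrt m\le1/10$, take $\tau=r$. Then $\epsilon\ge e^{-10\zeta}/(2\sqrt m)$, so $r\epsilon^{-3}\le8\zeta e^{30\zeta}$. It follows that $\log(2+r\epsilon^{-3})=O(\zeta)=O(rm^{3/2})$.
- If $r\sqrt m>1/10$, then $r\le1$ and $m\ge1/\epsilon$ give $r^{-1}\log(2+r\epsilon^{-3})\le10\sqrt m\log(2+m^3)=O(m^{3/2})$.

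In the last two cases, $m=\Omega\big((r^{-1}\log(2+r\epsilon^{-3}))^{2/3}\big)$. Together with $m\ge1/\epsilon$, this proves $m=\Omega(B)$.

In the remaining settings we take $\tau=c/(10m)$. Then (16) implies
$$\epsilon\ge\gamma c/6-\mu mc^2. \tag{18}$$

**Strongly convex class, tolerance setting.** Take $\gamma=1$ and $c=1/(12m)$. Either $r>\tau=1/(120m^2)$, or (18) gives $\epsilon\ge1/(144m)$. Thus $m=\Omega(\min\{\epsilon^{-1},r^{-1/2}\})$. Lemma 4 also gives $m=\Omega(\epsilon^{-1/2})$. So $m=\Omega(B)$.

**Convex class, Slater setting.** Take $\gamma=\min\{1,1/(80\sigma m)\}$, which ensures $8\sigma\gamma c\le\tau$. With $c=m^{-1/2}$, (18) gives $\epsilon\ge\gamma/(6\sqrt m)$. Thus $m=\Omega(\min\{\epsilon^{-2},(\sigma\epsilon)^{-2/3}\})$. With Lemma 4, $m=\Omega(B)$.

**Strongly convex class, Slater setting.** Take the same $\gamma$ and $c=\gamma/(12m)$. Then (18) gives $\epsilon\ge\gamma^2/(144m)$. Thus $m=\Omega(\min\{\epsilon^{-1},(\sigma^2\epsilon)^{-1/3}\})$. With Lemma 4, $m=\Omega(B)$.

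Since $\epsilon<1/4$, Lemma 4 also forces $m\ge2$. Hence $T=m-1\ge m/2=\Omega(B)$ in all four settings. The required dimension depends only on $T,Q,\epsilon,r,\sigma$, so a single $d$ works for all the finitely many $T\le c_0B$. ∎
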